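# How Rough Can the Kernel Be in Mode Clustering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode clustering reports one cluster for each mode of a kernel density estimator. The consistency theorem of Chen, Genovese and Wasserman for the number of modes requires a kernel with three bounded derivatives. We study how far this can be relaxed. We work in any fixed dimension $d$, with polynomial bandwidths, on a compact set where a Morse density is positive. Our kernels are radial and compactly supported, with a Hölder gradient and a smooth nondegenerate peak. We show that (i) at the recommended bandwidth $h\asymp n^{-1/(d+6)}$, two weak derivatives in $L^{3/2}$ suffice; (ii) the exponent $3/2$ cannot be lowered, since at that bandwidth the kernel $(1-|x|^2)_+^\theta$, $1<\theta<2$, is consistent exactly when $\theta>4/3$; (iii) on sets without saddle points, a gradient in the Zygmund class suffices, so the second derivative need not exist; and (iv) every modulus weaker than Zygmund's admits a kernel that produces infinitely many modes. For the kernels in (ii) we also find the exact order of the error probability.

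## 1. Introduction

In mode clustering, each observation climbs a kernel density estimator (KDE), and observations that reach the same peak form a cluster (Fukunaga and Hostetler, 1975; Comaniciu and Meer, 2002). The method finds the right number of clusters only if the KDE has the right number of modes. Chen, Genovese and Wasserman (2016, Theorem 1) call this property *modal consistency*. They bound the probability that it fails by $Ae^{-Cnh^{d+4}}$ for kernels with three bounded derivatives. They then recommend a bandwidth $h\asymp n^{-1/(d+6)}$, which is tuned for estimating the gradient.

The algorithm and the bandwidth rule involve only one derivative of the kernel, so it is natural to ask how much more is needed. Under the assumptions of Section 2, we answer this on two scales of smoothness.

1. *Integrability of the Hessian.* At the recommended bandwidth, the critical Sobolev space is $W^{2,3/2}$ in every dimension.
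2. *Modulus of smoothness of the gradient.* On sets without saddle points, the critical space is the Zygmund class. It contains kernels with no second derivative anywhere on an annulus.

In both cases the number of modes can be consistent although the Hessian of the KDE is unbounded or undefined. The usual proof, by uniform convergence of the Hessian, is then unavailable.

*Related Work.* Mammen, Marron and Fisher (1992) and Mammen (1995) computed the expected number of modes for smooth kernels on the line, and Konakov and Mammen (1997) treated higher dimensions. Our first theorem follows their use of a Kac–Rice count. Stability of critical points under $C^2$ perturbations is used by Chazal et al. (2018) and Azizyan et al. (2015). Geshkovski, Rigollet and Sun (2024) count modes in the tails, which we exclude. Huang, Fu and Sidiropoulos (2018) study convergence of mean shift for the Epanechnikov kernel.

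The closest work is Hall, Minnotte and Zhang (2004), who study the family $(1-x^2)_+^\theta$ for $d=1$. Their large-sample theory covers $C^1$ kernels with three bounded derivatives inside the support, such as the biweight, $\theta=2$. We know of no earlier theorem on modal consistency for kernels whose gradient is not Lipschitz.

The proof for Zygmund kernels borrows the martingale description of Zygmund functions (Anderson and Pitt, 1989), Minty's (1962) parametrization of monotone maps, and the random dyadic grids of Nazarov, Treil and Volberg (2003). A deterministic relative of that result is Buczolich's (2008) theorem that almost every level set of the Takagi function is finite.

*Outline.* Section 2 gives the setting. Section 3 treats kernels with an unbounded Hessian, proves a matching lower bound and discusses the bandwidth. Section 4 treats kernels with no Hessian. The proofs are in the appendix.

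## 2. Review of Mode Clustering

Let $X_1,\dots,X_n$ be independent with density $p$ on $\mathbb R^d$, and let
$$\hat p(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$
We count modes in a compact set $\mathbb D$ and make three assumptions.

- **(P)** The density $p$ has bounded continuous derivatives up to order three and is positive on $\mathbb D$. Its critical points in $\mathbb D$ are nondegenerate and interior. Exactly $k\ge1$ of them are modes.
- **(H)** The bandwidth is nonrandom, and $n^{\delta-1/(d+4)}\le h\le n^{-\delta}$ for some $\delta>0$ and all large $n$.
- **(K0)** The kernel $K$ is a radial probability density supported in the unit ball, with a Hölder continuous gradient. It is $C^3$ near the origin, and its Hessian at the origin is negative definite.

Assumption (H) is a polynomial version of the usual conditions $h\to0$ and $nh^{d+4}\to\infty$. We write
$$g(x)=-\nabla K(x)=\gamma(|x|)\,\frac{x}{|x|}$$
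and extend $\gamma$ to an odd function on $\mathbb R$.

For a rough function we must say how flat tops are counted. A bounded open set $V$ is a *hill* of $f$ if $\max_{\bar V}f>\max_{\partial V}f$. We let $\hat k\le\infty$ be the supremum of the number of disjoint hills of $\hat p$ in $\mathbb D$. It lies between the number of strict local maxima and the number of all local maxima in the interior of $\mathbb D$, and it equals both when the latter is finite. A hill remains a hill under small uniform perturbations of $f$.

Constants may depend on $d,p,\mathbb D,K$ and $\delta$.

## 3. Consistency

For $q>1$, put
$$\tau_n=\frac{nh^d}{(nh^{d+2})^{q}}.$$

**Theorem 1 (Consistency with an Unbounded Hessian).** *Assume (P), (H) and (K0). Suppose that $\gamma$ is absolutely continuous, and let $\mu(t)$ be the Lebesgue measure of $\{r\in[0,1]:|\gamma'(r)|>t\}$. Let $q>1$.*

1. *If $\mu(t)=O(t^{-q})$, then $\mathbb P(\hat k\ne k)=O(\tau_n)$.*
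2. *If $\mu(t)=o(t^{-q})$, and in particular if $K\in W^{2,q}$, then $\mathbb P(\hat k\ne k)=o(\tau_n)$.*

The proof bounds the expected number of critical points whose Hessian has the wrong signature. This count involves a $d\times d$ determinant, which would ordinarily call for $d$ moments. For a radial kernel, the unbounded part of each observation's Hessian has rank one, so it enters the determinant linearly.

Next we show that the bound is attained. Let $K_\theta(x)=c_\theta(1-|x|^2)_+^\theta$, where $c_\theta$ is the normalizing constant. For $1<\theta<2$ these kernels lie strictly between the Epanechnikov and biweight kernels.

**Theorem 2 (Exact Order of the Error Probability).** *Assume (P) and (H). Let $K=K_\theta$ with $1<\theta<2$, and put $q=1/(2-\theta)$. Then*
$$\mathbb P(\hat k\ne k)\asymp\mathbb P(\hat k>k)\asymp\min(1,\tau_n).$$
*In particular, modal consistency holds if and only if $nh^{d+2/(\theta-1)}\to\infty$.*

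The rate has a simple explanation. Measure distance in bandwidths and multiply $\hat p$ by $nh^d$. At distance $s$ from a mode, the mean of the KDE has dropped by about $nh^{d+2}s^2$. An observation whose kernel begins within that distance adds about $s^\theta$. It can therefore create a second peak when $s\lesssim(nh^{d+2})^{-q}$. The expected number of such observations has order $\tau_n$. Because one observation is enough, no exponential bound holds for these kernels.

### 3.1 Bandwidth Selection

At the recommended bandwidth $h\asymp n^{-1/(d+6)}$ we have $\tau_n\asymp h^{4q-6}$. Under our assumptions, Theorems 1 and 2 give the following.

| Kernel | $\mathbb P(\hat k\neq k)$ |
|---|---|
| any $K\in W^{2,3/2}$ | tends to $0$ |
| $K_\theta$, $\ 4/3<\theta<2$ | has order $n^{-\frac{6\theta-8}{(2-\theta)(d+6)}}$ |
| $K_\theta$, $\ 1<\theta\le4/3$ | is bounded away from $0$ |

The kernel $K_{4/3}$ belongs to $W^{2,q}$ for every $q<3/2$, and its Hessian is in weak $L^{3/2}$. Thus the first row is sharp. More generally, for $h\asymp n^{-1/(d+\rho)}$ with $\rho>4$, the critical exponents are $q=\rho/(\rho-2)$ and $\theta=1+2/\rho$.

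Chen, Genovese and Wasserman also consider the sup-norm bandwidth $h\asymp(\log n/n)^{1/(d+6)}$. The kernel $K_{4/3}$ separates their two rules. It is inconsistent under the first, and its error probability has order $(\log n)^{-1/2}$ under the second.

**Remark.** These failures cannot be seen in the locations of the modes. Under (P), (H) and (K0), all critical points of $\hat p$ in $\mathbb D$ lie within $O(h^2)+O_P((nh^{d+2})^{-1/2})$ of those of $p$; see (3) below.

## 4. Kernels without a Second Derivative

We say that $\gamma$ is in the *Zygmund class* if
$$|\gamma(r+t)-2\gamma(r)+\gamma(r-t)|\le Ct\qquad(r\in\mathbb R,\ t>0).\tag{Z}$$
For an example, start from a smooth, strictly decreasing kernel and add to $\gamma$ a small multiple of $\chi(r)\sum_j2^{-j}\cos(2^jr)$, where $\chi$ is a smooth bump supported inside $(0,1)$. After normalization, this gives a kernel with no second derivative where $\chi(|x|)>0$ (Hardy, 1916).

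**Theorem 3 (Consistency for Zygmund Kernels).** *Assume (P), (H), (K0) and (Z). Suppose that every critical point of $p$ in $\mathbb D$ is a local maximum or a local minimum. Then*
$$\mathbb P(\hat k\ne k)=O\Big(\frac{(\log n)^{d+1}}{\sqrt{nh^{d+4}}}\Big).$$

The restriction on critical points is automatic when $d=1$. In any dimension it holds on a small neighborhood of the modes, so with probability tending to one no true mode is split.

To prove the theorem, we smooth the KDE at finer and finer scales and follow its Hessian, which behaves like a matrix martingale. The Hessian may eventually degenerate at most locations. However, the gradient maps the cubes where this first happens onto a set of small volume, and that set is unlikely to contain zero.

The right side of (Z) cannot be enlarged by any factor that tends to infinity as $t\to0$.

**Theorem 4 (Sharpness of the Zygmund Condition).** *Let $\omega:(0,1]\to[1,\infty)$ satisfy $\omega(t)\to\infty$ as $t\to0$. There is a radially decreasing kernel satisfying (K0) and*
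$$|\gamma(r+t)-\gamma(r)|\le Ct\,\omega(t)\qquad(r\in\mathbb R,\ 0<t\le1)$$
*such that $\mathbb P(\hat k=\infty)\to1$ whenever (P) and (H) hold.*

## 5. Conclusion

For the radial kernels and polynomial bandwidths considered here, modal consistency needs much less than three derivatives. At the gradient bandwidth the sharp Sobolev condition is $W^{2,3/2}$. Away from saddle points, the sharp modulus condition is Zygmund's. Two questions remain open. We have not proved Theorem 3 near saddle points. Also, when $\tau_n\to\infty$ in Theorem 2, we show that the error probability stays away from zero, but not that it tends to one.

## Appendix: Proofs

Throughout, $n$ is large. We write $n^{-\infty}$ for a quantity that is $O(n^{-A})$ for every $A$. An event is *overwhelming* if its complement has probability $n^{-\infty}$. Put
$$N=nh^d,\qquad M=nh^{d+2},\qquad\epsilon=\sqrt N/M=(nh^{d+4})^{-1/2},\qquad a=\sqrt N\log n.$$
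By (H), each of $h$, $\epsilon$ and $1/M$ is at most a negative power of $n$.

We use Rosenthal's inequality in the following form. If $Z$ is the centered sum of $f$ over a Poisson process with intensity $\nu$, then for $b\ge2$,
$$\mathbb E|Z|^b\le C_b\Big\{\Big(\int|f|^2d\nu\Big)^{b/2}+\int|f|^bd\nu\Big\}.$$

### A.1 Reduction to one critical point

**Localization.** Each critical point $x_0\in\mathbb D$ of $p$ has a critical point $x_h=x_0+O(h^2)$ of $\mathbb E\hat p$ beside it. On $\mathbb D$, $|\nabla\mathbb E\hat p|$ is at least a constant times the distance to these points. Set
$$Y_i=\frac{X_i-x_h}h,\qquad F(y)=\sum_iK(y-Y_i),\qquad G=-\nabla F,\qquad\Lambda=-\nabla^2p(x_0).$$
Let $\lambda$ be the least absolute value of an eigenvalue of $\Lambda$. For $|y|\le1$,
$$\mathbb EG(0)=0,\qquad D\,\mathbb EG(y)=M(\Lambda+O(h)),\qquad D^2\,\mathbb EG(y)=O(Mh).\tag1$$
Let $R$ be a power of two in $[C_*a/M,\,2C_*a/M]$, where $C_*$ is a large constant, and write $B_R=B(0,R)$.

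Consider a binomial or Poisson sum whose terms are bounded by $B$, with $O(N)$ nonzero terms on average. By Bernstein's inequality, it deviates from its mean by $cBa$ with probability $n^{-\infty}$. Hölder continuity and a net of polynomial size make this uniform in the argument.

Applied to $\nabla\hat p$, this shows that, overwhelmingly, every critical point of $\hat p$ in $\mathbb D$ lies in one of the balls $x_h+hB_R$. A hill attains its maximum only at critical points, so its intersection with one of these balls is again a hill. Hence
$$\hat k=\sum_{x_0}k(x_0),$$
where $k(x_0)$ counts disjoint hills of $F$ in $B_R$. We call $k(x_0)$ *wrong* if it differs from $1$ at a mode, or from $0$ at any other critical point.

**Poissonization.** Only the $Y_i$ in $B(0,2)$ affect $k(x_0)$. Let $\pi\asymp h^d$ be the probability of falling in that ball. Compare these points with a Poisson process of intensity $\nu(dY)=Np(x_h+hY)\,dY$ on $B(0,2)$. On configurations with $j$ points, the likelihood ratio is
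$$\frac{\mathbb P\{\mathrm{Poi}(n-n\pi)=n-j\}}{\mathbb P\{\mathrm{Poi}(n)=n\}}.$$
By Stirling's formula it is always at most $2$, and it is at least $1/2$ when $|j-n\pi|\le a=o(\sqrt n)$. Probabilities in the two models therefore agree up to a factor $2$ and an error $n^{-\infty}$. From now on we use the Poisson model.

**The good event.** Fix $r_0<1/10$ such that $K$ is $C^3$ with negative definite Hessian on $B(0,3r_0)$. Call a point *inner* if $|Y_i|<r_0$ and *outer* otherwise. Split $G=G_{\rm in}+G_{\rm out}$ accordingly, and let $Z_{\rm in},Z_{\rm out}$ be the centered parts. Let $\mathcal E$ be the event that there are at least $cN$ inner points and at most $CN$ outer points, and that for $|y|\le10dR$ and $\bullet\in\{\rm in,out\}$,
$$|Z_\bullet(y)|\le a,\qquad|Z_\bullet(y)-Z_\bullet(0)|\le\sqrt N,\qquad\|DZ_{\rm in}(y)\|\le a.\tag2$$
This event is overwhelming by the same Bernstein bound. For the middle inequality, Hölder continuity bounds each term by a negative power of $n$.

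On $\mathcal E$ we have $|G(y)-M\Lambda y|\le3a$ for $|y|\le10dR$. So if $x_0$ is a mode, $G$ has degree one on $B_R$, and integration along rays shows that $B_R$ is a hill. By (1) and (2), every zero $\hat y\in B_R$ of $G$ satisfies
$$|\hat y|\le C\big(|G(0)|+\sqrt N\big)/M,\qquad\text{where }\ \mathbb E|G(0)|^2\le CN.\tag3$$

**Lemma 5.** *Fix $|y|\le r_0$. Condition on the outer points and on the number of inner points, assumed to be at least $cN$. Then $G(y)$ has a density bounded by $CN^{-d/2}$. This remains true if $\nu$ is multiplied by a function with values in $[1/2,2]$.*

*Proof.* On $B(0,2r_0)$ the map $g$ is injective, with Jacobian bounded below. Hence the inner terms $g(y-Y_i)$ are independent and have a bounded density. A sum of $j$ independent vectors in $\mathbb R^d$ with densities at most $B$ has density at most $B(e/j)^{d/2}$ (Bobkov and Chistyakov, 2014). ∎

### A.2 Proof of Theorem 1

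For $b\ge2$ define
$$\Psi_b=N\int_0^1\min\Big\{\frac{|\gamma'(r)|^b}{M^b},\ \frac{|\gamma'(r)|}{M}\Big\}\,dr .$$
Then $cNM^{-b}\le\Psi_b\le\Psi_2$, because $|\gamma'|\asymp1$ near zero. We first show that if $b\ge\max(2,d)$ and $\Psi_2$ is below a small constant, then
$$\mathbb P(\mathcal E,\ k(x_0)\text{ is wrong})\le C(\Psi_2^{b/2}+\Psi_b).\tag4$$

**Step 1: Smoothing.** Keep $n$ fixed. Take a sequence of $C^2$ functions $\gamma_\sigma$ that vanish for $r\ge1$, agree with $\gamma$ on $[0,2r_0]$, and satisfy $\gamma_\sigma'\to\gamma'$ in $L^1$. The corresponding $F_\sigma$ and $\mathbb EG_\sigma$ converge to $F$ and $\mathbb EG$ in $C^1$. The quantities $\Psi_b$ converge as well, and $G_{\rm in}$ is unchanged.

The derivative of $G_\sigma(y)$ with respect to an inner point is invertible. By the parametric form of Sard's theorem, almost surely on $\mathcal E$ all zeros of $G_\sigma$ in $B_R$ are nondegenerate.

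Suppose that $\mathcal E$ holds and $k(x_0)$ is wrong. Hills and degree persist, so the following holds for all $\sigma$ far enough along the sequence, with $H=DG_\sigma$.

- If $x_0$ is a mode, there are two zeros with $\det H>0$. The degree is one, so there is also a zero with $\det H<0$.
- If $x_0$ is not a mode, there is a zero with $H\succ0$.

In either case some zero has $\|H/M-\Lambda\|\ge\lambda$. Change variables near that zero and apply Fatou's lemma. This bounds the left side of (4) by
$$\liminf_\sigma\ \liminf_{\eta\to0}\int_{B_R}\frac{\mathbb E\big[\,|\det H(y)|\,;\ \mathcal E,\ |G_\sigma(y)|\le\eta,\ \|H(y)/M-\Lambda\|>\lambda/2\big]}{\operatorname{vol}B(0,\eta)}\,dy.\tag5$$
We now drop $\sigma$. The constants below depend on the kernel only through $\|\gamma'\|_1$ and $\gamma|_{[0,2r_0]}$.

**Step 2: Tilting.** Fix $y$ and a unit vector $v$ with $v\cdot\mathbb EG(y)=|\mathbb EG(y)|$. Let $\tilde{\mathbb P}$ be the Poisson law with intensity
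$$\tilde\nu(dY)=e^{-v\cdot g(y-Y)/\sqrt N}\nu(dY)=(1+O(N^{-1/2}))\,\nu(dY).$$
On $\{|G(y)|\le1\}$, (1) gives
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\exp\Big\{\frac{v\cdot G(y)}{\sqrt N}+\int\big(e^{-v\cdot g/\sqrt N}-1\big)d\nu\Big\}\le Ce^{-|\mathbb EG(y)|/\sqrt N}\le Ce^{-c|y|/\epsilon}.\tag6$$

**Step 3: The determinant.** Write $y-Y_i=r_iu_i$ with $|u_i|=1$. Point $i$ contributes
$$\gamma'(r_i)u_iu_i^T+\frac{\gamma(r_i)}{r_i}(I-u_iu_i^T)$$
to $H(y)$, and the second term is bounded. Put $t_i=\gamma'(r_i)/M$ and call an outer point *large* if $|t_i|>1$. Let $J$ be the number of large points.

Let $\Delta$ be the contribution of the other outer points to $H/M$, centered under $\tilde{\mathbb P}$. It is independent of the large points, and Rosenthal's inequality gives
$$\tilde{\mathbb E}\|\Delta\|^b\le C(\Psi_2^{b/2}+\Psi_b).$$
On $\mathcal E$, the matrix $H/M-\Lambda$ equals $\Delta$, plus the contribution of the large points, plus an error of norm at most
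$$C(h+a/M+\epsilon+\Psi_b)\le\lambda/4.$$
The four terms come from (1), from (2), from the tilt, and from the mean contribution of the large points. So $\|H/M-\Lambda\|>\lambda/2$ forces $\|\Delta\|>\lambda/4$ or $J\ge1$.

For any matrix $A$, the polynomial $\det(A+\sum t_iu_iu_i^T)$ is affine in each $t_i$, and its coefficients are at most $C(1+\|A\|)^d$. Hence on $\mathcal E$,
$$|\det(H/M)|\le C(1+\|\Delta\|+J)^d\prod_{\rm large}(1+|t_i|)\le C(1+\|\Delta\|)^d\,\Pi,\qquad\Pi=\prod_{\rm large}2^{d+1}|t_i|.$$
The exponential formula for Poisson processes gives $\tilde{\mathbb E}[\Pi;J\ge1]\le e^{C\Psi_b}-1\le C\Psi_b$. By independence, and since $b\ge d$,
$$\tilde{\mathbb E}\big[(1+\|\Delta\|)^d\,\Pi\,;\ \|\Delta\|>\lambda/4\text{ or }J\ge1\big]\le C(\Psi_2^{b/2}+\Psi_b).$$
This integrand depends only on the outer points. By (6) and Lemma 5, expression (5) is therefore at most
$$C(\Psi_2^{b/2}+\Psi_b)\,M^dN^{-d/2}\int e^{-c|y|/\epsilon}dy\le C(\Psi_2^{b/2}+\Psi_b).$$
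This proves (4).

**Step 4: The rate.** We have
$$\Psi_b=N\int_0^1bt^{b-1}\mu(Mt)\,dt+N\int_1^\infty\mu(Mt)\,dt.$$
For $b>q$ this is $O(\tau_n)$ in case 1. By dominated convergence it is $o(\tau_n)$ in case 2.

If $q<2$, the probability in (4) is at most $C\Psi_2$. This holds trivially when $\Psi_2$ is not small, so it always holds and gives the claimed rate. If $q\ge2$, then $\Psi_2\le C\epsilon^2\log n$, and we take $b>q$ so large that $\Psi_2^{b/2}=o(\tau_n)$. Finally $\tau_n\ge n^{-q}$, so the errors $n^{-\infty}$ are absorbed. ∎

### A.3 Proof of Theorem 2

Here $\mu(t)\asymp t^{-q}$, so Theorem 1 gives the upper bound. For the lower bound, fix a mode $x_0$. Overwhelmingly, each of the other modes contributes at least one hill. It is therefore enough to show that $\mathbb P(k(x_0)\ge2)\ge c\min(1,\tau_n)$. We find a scale $s$ at which $F$ has a regular peak, and then insert $m$ points that create a second one.

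**Step 1: The scale.** Let $c_0$ be a small constant, fixed in Step 2. If $q<2$, let $m$ be the least positive integer with $m^{q-2}\tau_n\le c_0$. If $q\ge2$, then $\tau_n\to0$, and we take $m=1$. Define $s$ by
$$c_\theta\,ms^\theta=3C_1Ms^2,\qquad C_1=8\|\Lambda\|+4\lambda.\tag7$$
Then $Ns\asymp m^q\tau_n$, with constants independent of $c_0$.

- If $m=1$, then $Ns\asymp\tau_n\le c_0$ and $s\asymp M^{-q}$.
- If $m>1$, minimality gives $Ns\asymp c_0m^2$, and so $s^{3/2-\theta}\asymp\epsilon$.

In both cases $s=o(\epsilon)$.

For $|y|\le R$ put
$$\zeta_y=\sup_{|z|\le2R}\frac{|Z_{\rm out}(y+z)-Z_{\rm out}(y)|}{M\max(|z|,s)}.$$
By treating the shell $\big||x|-1\big|\le2|z|$ separately, we get
$$\int|g(x+z)-g(x)|^bdx\le C|z|^{b(\theta-1)+1}+C|z|^b\int_{|z|}^1t^{-b/q}dt.$$
For $b>q$ this is $O(|z|^{b(\theta-1)+1})$. For $b=2$ it is $O(|z|^{2\beta})$, where $\beta=\theta-1/2$ if $q<2$, and $\beta$ is any number in $(1/2,1)$ if $q\ge2$.

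Fix a large $b$. Rosenthal's inequality and Kolmogorov's continuity theorem give
$$\mathbb E\sup_{|z|\le t}|Z_{\rm out}(y+z)-Z_{\rm out}(y)|^b\le C\big\{(Nt^{2\beta})^{b/2}+Nt^{b(\theta-1)+1}\big\}.$$
Divide by $(Mt)^b$ and sum over $t=s,2s,4s,\dots$. Using (7), we obtain
$$\mathbb E\zeta_y^b\le C\big\{(\epsilon s^{\beta-1})^b+Ns/m^b\big\}\le Cc_0.\tag8$$
For the last inequality, note that $(\epsilon s^{\beta-1})^2\asymp Ns/m^2\le Cc_0$ if $q<2$. If $q\ge2$, we choose $\beta$ so close to $1$ that $\epsilon s^{\beta-1}\to0$.

**Step 2: A regular peak.** Define
$$A_y=\{Y:\ 1+s\le|Y-y|\le1+2s,\ \ (Y-y)\cdot e_1\ge0.9\,|Y-y|\}.$$
Then $\nu_y:=\nu(A_y)\asymp Ns$. Let $n_y$ be the number of points in $A_y$. Let $\mathcal B_y$ be the event that $n_y\le\nu_y+L\sqrt{\nu_y}$ and
$$|G(y+z)-M\Lambda z|\le\tfrac\lambda4M\max(|z|,s)\qquad\text{for all }|z|\le2R.\tag9$$

By (3), there is a constant $L_0$ such that, with probability at least $0.9$, $\mathcal E$ holds and $G$ has a zero $\hat y$ with $|\hat y|\le L_0\epsilon$. Let $\Gamma=\eta s\,\mathbb Z^d\cap B(0,2L_0\epsilon)$, and let $y\in\Gamma$ be nearest to $\hat y$. By (1) and (2),
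$$|G(y+z)-G(y)-M\Lambda z|\le(\zeta_y+o(1))\,M\max(|z|,s).$$
Taking $z=\hat y-y$ gives $|G(y)|\le(C\eta+\zeta_y)Ms$.

Call a grid point *bad* if $\zeta_y>\eta$ or $n_y>\nu_y+L\sqrt{\nu_y}$. For a small constant $\eta$, the event $\mathcal B_y$ holds at our point $y$ unless $y$ is bad. Both $\zeta_y$ and $n_y$ depend only on outer points. By Lemma 5, (8) and Chebyshev's inequality, the probability that $\mathcal E$ holds and some bad $y\in\Gamma$ satisfies this bound on $|G(y)|$ is at most
$$CN^{-d/2}\sum_{y\in\Gamma}\mathbb E\big[((C\eta+\zeta_y)Ms)^d;\ y\text{ bad}\big]\le CL_0^d\,(\eta^{-b}c_0+L^{-2}).$$
Choose $L$ large and $c_0$ small, so that this is below $0.4$. Then $\sum_{y\in\Gamma}\mathbb P(\mathcal B_y)\ge1/2$.

**Step 3: A second peak.** On $\mathcal B_y$, integrate (9) along rays. This shows that $B(y,s)$ is a hill, and that $|F(y+z)-F(y)|\le C_1Ms^2$ for $|z|\le4s$.

Now add any $m$ points of $A_y$. They leave $F$ unchanged on $\bar B(y,s)$. Each adds at least $c_\theta s^\theta$ at $y+4se_1$. By (7), the new $F$ is larger there than anywhere on $\bar B(y,s)$.

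The added points change $G(y+z)$ by at most $Cm|z|^{\theta-1}$. By (7), this is at most $\lambda M|z|/4$ when $|z|\ge C_2s$, for some constant $C_2>4$. So the new $F$ has negative radial derivative for $C_2s\le|z|\le2R$. It follows that the annulus $s<|z|<2C_2s$ about $y$ is a second hill.

The new configuration thus belongs to the following event $\mathcal B_y'$: $F$ has two disjoint hills in $B(y,2C_2s)$, and $G(y+z)\ne0$ for $C_2s\le|z|\le2R$.

**Step 4: Counting.** Adding $m$ independent points with law $\nu|_{A_y}/\nu_y$ changes the Poisson law by the density $n_y(n_y-1)\cdots(n_y-m+1)/\nu_y^m$. Hence
$$\mathbb P(\mathcal B_y')\ge\Big(\frac{\nu_y}{\nu_y+L\sqrt{\nu_y}+m}\Big)^m\mathbb P(\mathcal B_y)\ge c\min(1,\tau_n)\,\mathbb P(\mathcal B_y).$$
Here we used $\nu_y\asymp\tau_n$ when $m=1$, and $\nu_y\asymp m^2$ otherwise.

If $\mathcal B'_y$ and $\mathcal B'_{y'}$ both hold, some zero of $G$ lies within $C_2s$ of both $y$ and $y'$. So only a bounded number of these events can hold at once. Each of them implies $k(x_0)\ge2$. Summing over $\Gamma$ completes the proof. ∎

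### A.4 Proof of Theorem 3

We treat a mode. For a local minimum, replace $G$ by $-G$. On $\mathcal E$, $F$ has an extremum of the right kind in $B_R$. It therefore suffices to bound the probability that $G$ has two zeros there.

**Step 1: Local linearity.** Let $S(I)$ be the slope of the chord of $\gamma$ over an interval $I$. By (Z), the linear interpolants of $\gamma$ on $2^i$ and on $2^{i+1}$ equal parts of $I$ differ by $O(2^{-i}|I|)$. So $\gamma$ is within $O(|I|)$ of its chord, on every interval $I$. It follows that if $|I|=2^{-j}$ and $r,r'$ are within $O(2^{-j})$ of $I$, then
$$\gamma(r')-\gamma(r)=S(I)(r'-r)+O(2^{-j}).\tag{10}$$
Thus halving $I$, or moving it by $O(|I|)$, changes its slope by $O(1)$. In particular $S(I)=O(j)$ for $j\ge1$. For $r\ge r_0/2$, a unit vector $u$ and small $|w|=O(2^{-j})$, expanding $|ru+w|$ gives
$$g(ru+w)=\gamma(r+u\cdot w)\,u+\frac{\gamma(r)}r(I-uu^T)w+O(j4^{-j}).\tag{11}$$

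Subdivide $Q_*=[-R,R)^d$ dyadically. A cube $Q$ with side $\ell=2^{-j}$ has *level* $j$, and we call its center $y_Q$. Let $\rho_\ell$ be a standard mollifier of radius $\ell$. For a continuous vector field $f$, put
$$J_Qf=D(f*\rho_\ell)(y_Q),\qquad\mathcal R_Qf(z)=\frac{f(y_Q+z)-f(y_Q)-(J_Qf)z}{\ell}\quad(|z|\le2\sqrt d\,\ell).$$
Both operators are linear, and both are bounded by $C/\ell$ times the supremum of $|f|$ on $B(y_Q,2\sqrt d\,\ell)$. The operator $\mathcal R_Q$ vanishes on affine maps.

The field $\bar G=G-Z_{\rm in}$ depends only on the outer points. Define
$$H_Q=J_Q\bar G,\qquad\xi_Q=\sup_z|\mathcal R_Q\bar G(z)|.$$
The matrix $H_Q$ is symmetric, since $\bar G$ is a gradient. By (10) and (11), each outer point contributes $O(j)$ to $H_Q$ and $O(1)$ to $\mathcal R_Q\bar G$.

Let $m=\lceil10\log_2n\rceil$. Let $\mathcal E_o$ consist of the conditions in $\mathcal E$ on the outer points, together with two more.

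- Every cube of level at most $2m$ has $H_Q\succeq\frac12\lambda MI$ and $\xi_Q\le a$.
- Every slab of width $6/n$ contains at most $\sqrt N$ outer points.

The event $\mathcal E_o$ is overwhelming, by (1), Bernstein's inequality and union bounds of polynomial size. We work on $\mathcal E\cap\mathcal E_o$.

**Step 2: Stopping cubes.** Call $Q$ *safe* if $\lambda_{\min}(H_Q)>C_0\max(a,\xi_Q)$. Call it *alive* if all its strict ancestors are safe, and *stopping* if it is alive but not safe. The stopping cubes are disjoint and have level above $2m$.

A child $Q'$ of $Q$ satisfies $\|H_{Q'}-H_Q\|+\xi_{Q'}\le C\xi_Q$. So if $C_0$ is large, every alive cube satisfies
$$\lambda_{\min}(H_Q)\ge10\max(a,\xi_Q).\tag{12}$$

Suppose that $Q$ is alive, $y\in Q$, $y'\in Q_*$ and $|y-y'|\ge\ell/4$. Take the smallest cube $Q'\supseteq Q$ whose side $\ell'$ satisfies $|y-y'|\le\sqrt d\,\ell'$. Then $|y-y'|\ge\ell'/4$, and so
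$$\langle\bar G(y)-\bar G(y'),y-y'\rangle\ge\big(\lambda_{\min}(H_{Q'})-8\xi_{Q'}\big)|y-y'|^2\ge2a|y-y'|^2.\tag{13}$$
By (2), $G-\bar G$ is $a$-Lipschitz. Hence a zero of $G$ that lies in no stopping cube is the only zero in $Q_*$.

If a stopping cube $Q$ contains a zero, then (12) gives $G(y_Q)\in H_QB(0,C\ell)$. By Lemma 5,
$$\mathbb P(\mathcal E\cap\mathcal E_o,\ G\text{ has two zeros in }B_R)\le CN^{-d/2}\,\mathbb E\Big[1_{\mathcal E_o}\sum_{Q\text{ stopping}}\ell^d\det H_Q\Big].\tag{14}$$
Say that a stopping cube has *type I* if $\xi_Q\le a$, and *type II* otherwise.

**Step 3: Cubes of type I.** Put $\Phi(y)=\bar G(y)+My$. By (13), the sets $\Phi(\bar B(y_Q,\ell/4))$ are disjoint as $Q$ ranges over the stopping cubes. They all lie in $B(0,Ca)$.

Since $\|(H_Q+MI)^{-1}\|\,\xi_Q\le1/10$, Brouwer's fixed point theorem shows that each of these sets contains the ellipsoid $\Phi(y_Q)+(H_Q+MI)B(0,\ell/8)$. Comparing volumes,
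$$\sum_{Q\text{ stopping}}\ell^d\det(H_Q+MI)\le Ca^d.$$
A cube of type I has $\lambda_{\min}(H_Q)\le C_0a$, so $\det H_Q\le(C_0a/M)\det(H_Q+MI)$. These cubes therefore contribute at most
$$CN^{-d/2}a^{d+1}/M=C\epsilon(\log n)^{d+1}$$
to (14). This is the rate in the theorem.

**Step 4: Cubes of type II and a martingale.** Fix $y\in Q_*$, and let $Q_j$ be the cube of level $j$ that contains it. After integration over $y$, it remains to prove that, uniformly in $y$,
$$\mathbb E\Big[1_{\mathcal E_o}\sum_{j>2m}\det H_{Q_j}\,1\{Q_j\text{ has type II}\}\Big]=n^{-\infty}.\tag{15}$$
Write the outer points as $Y_i=y-r_iu_i$ with $|u_i|=1$. For a shift $\varsigma\in[0,1]$, let $I_{il}$ be the interval of the grid $\varsigma+2^{-l}\mathbb Z$ that contains $r_i$. We make two reductions.

First, let $\mathcal G_j$ be the event that every $r_i$ is at distance at least $3\sqrt d\,2^{-j}$ from the ends of $I_{i,j-m}$. Fix a configuration in $\mathcal E_o$ and a level $j$. For a uniform shift, $\mathcal G_j$ fails with probability at most $CN2^{-m}\le1/2$. At the cost of a factor $2$, we may therefore insert $1_{\mathcal G_j}$ in (15), provided that our bound is uniform in $\varsigma$.

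Second, fix $\varsigma$ and write the outer intensity as a density in $(r,u)$. Replace this density by its supremum over each $r$-interval of level $m$. The added mass is at most $CN2^{-m}\le1$, so no points are added with probability at least $1/e$. Passing to this larger Poisson process costs at most a factor $e$.

For $l\ge m$, let $\mathcal F_l$ be generated by the number of outer points, their directions $u_i$, and the intervals $I_{il}$. Given $\mathcal F_l$, the radii are now independent and uniform on these intervals. So the slopes $S_{il}=S(I_{il})$ are conditionally independent martingales with bounded increments. Put
$$A_l=n^2I+\sum_iS_{il}\,u_iu_i^T.$$
When there are at most $CN$ points, (10) and (11) give
$$\|A_l-n^2I-H_{Q_l}\|\le Cn,\qquad\|A_{l+1}-A_l\|\le Cn,\qquad\xi_{Q_l}\le Cn.\tag{16}$$

Let $\mathcal A_l\in\mathcal F_l$ be the event that all of the following hold.

- There are at most $CN$ points.
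- For each unit vector $v$, at most $\sqrt N$ indices have $|u_i\cdot v|\le1/n$.
- $A_{l'}\succeq\frac12n^2I$ for $m\le l'\le l$.
- $\lambda_{\min}(A_l)\le2n^2$.

Suppose that $\mathcal E_o$ holds and $Q_j$ has type II. Then $\lambda_{\min}(H_{Q_j})\le C_0\xi_{Q_j}\le Cn$. By (12) and (16), $\mathcal A_{j-m}$ holds and $0\prec H_{Q_j}\preceq A_{j-m}$. The left side of (15) is thus at most a constant times the supremum over $\varsigma$ of
$$\sum_{l>m}\mathbb E\big[1_{\mathcal A_l}\det A_l\ \ \mathbb P(\xi_{Q_{l+m}}>a,\ \mathcal G_{l+m}\mid\mathcal F_l)\big].\tag{17}$$

**Step 5: Large values of $\xi$ are rare and require motion.** Let $v_l$ be a unit eigenvector for the least eigenvalue of $A_l$. Call $l$ *active* if some $i$ satisfies
$$|u_i\cdot v_l|>1/n\qquad\text{and}\qquad\operatorname{Var}(S_{i,l+2m}\mid\mathcal F_l)>2^{-4m}.\tag{18}$$
We claim that, on $\mathcal A_l$, the conditional probability in (17) is $n^{-\infty}$ uniformly, and that it is zero unless $l$ is active.

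Put $j=l+m$. By (11), up to a total error $O(nj2^{-j})=O(1)$, the function $\mathcal R_{Q_j}\bar G$ is the sum of the terms
$$T_i=\mathcal R_{Q_j}\big[\gamma(r_i+u_i\cdot(\,\cdot-y))\,u_i\big].$$
These terms are bounded and conditionally independent.

To bound their means, let $\bar\gamma(t)$ be the average of $\gamma(r+t)$ over $r\in I_{il}=[r_-,r_+]$. Then
$$\bar\gamma'(t)=2^l\{\gamma(r_++t)-\gamma(r_-+t)\}.$$
The level-$j$ slopes at $r_+$ and $r_-$ differ by $O(m)$. By (10), $\bar\gamma'(t)-\bar\gamma'(0)=O(m2^{-m})$ for $|t|=O(2^{-j})$. Hence $\mathbb E[T_i\mid\mathcal F_l]=O(m2^{-m})$.

Likewise, (10) at level $j+m$ shows that $T_i(z)$ changes by $O(m2^{-m})$ when $z$ moves by at most $2^{-j-m}$. Hoeffding's inequality on a net of size $n^C$ now gives
$$\mathbb P(\xi_{Q_j}>a\mid\mathcal F_l)\le n^Ce^{-c\log^2n}.$$

For the second claim, suppose that the variance in (18) is at most $2^{-4m}$ for some $i$. The $2^{2m}$ subintervals of $I_{il}$ of level $l+2m$ are equally likely, so all their slopes are within $2^{-m}$ of $S_{il}$. For $r,r'\in I_{il}$ this gives
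$$|\gamma(r')-\gamma(r)-S_{il}(r'-r)|\le2^{-m}|r'-r|+C2^{-j-m}.$$
On $\mathcal G_j$ it follows that $T_i=O(2^{-m})$. If $l$ is not active, this applies to all but $\sqrt N$ indices. Then $\xi_{Q_j}\le C\sqrt N<a$, which proves the claim.

**Step 6: There are few active levels.** It remains to show that
$$\sum_{l>m}\mathbb E[\det A_l\,;\ \mathcal A_l,\ l\text{ active}]\le n^C.\tag{19}$$
For $A\succ0$, let $\phi(A)=\det A\,\sqrt{\operatorname{tr}A^{-1}}$. The Sherman–Morrison formula gives
$$\phi(A+tuu^T)=\phi(A)\sqrt{(1+\alpha t)(1+\alpha't)},\qquad\alpha=u^TA^{-1}u,\quad\alpha'=\alpha-\frac{|A^{-1}u|^2}{\operatorname{tr}A^{-1}}\in[0,\alpha].$$
Thus $\phi$ is concave in each slope separately on the positive definite cone.

Condition on there being at most $CN$ points. Over $2m$ levels each slope moves by $O(m)$. So if $A_l\succeq\frac12n^2I$, every matrix obtained by such moves is positive definite. Jensen's inequality, applied to one slope at a time, gives $\mathbb E[\phi(A_{l+2m})\mid\mathcal F_l]\le\phi(A_l)$.

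Now suppose that $\mathcal A_l$ holds and that $i$ satisfies (18). With $A=A_l$ and $u=u_i$,
$$\alpha-\alpha'\ge\frac{(u_i\cdot v_l)^2}{d\,\lambda_{\min}(A_l)}\ge\frac1{2dn^4},\qquad\phi(A_l)\ge\frac{\det A_l}{2n}.$$
Apply Jensen's inequality to all slopes except the $i$th. For that one, use
$$\sqrt{xx'}\le\tfrac12(x+x')-\tfrac1{16}(x-x')^2\qquad(0\le x,x'\le2).$$
We obtain
$$\phi(A_l)-\mathbb E[\phi(A_{l+2m})\mid\mathcal F_l]\ge\tfrac1{16}\phi(A_l)(\alpha-\alpha')^2\,2^{-4m}\ge n^{-C}\det A_l.$$

Fix a residue class of $l$ modulo $2m$, starting in $(m,3m]$. Stop at the first $l$ in the class for which $A_l\succeq\frac12n^2I$ fails. The stopped process $\phi(A_l)$ is a nonnegative supermartingale with initial value at most $n^C$. Its expected decrements therefore sum to at most $n^C$. Summing over the $2m$ classes proves (19).

By Step 5 and (19), the sum (17) is $n^{-\infty}$. This proves (15) and the theorem. ∎

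### A.5 Proof of Theorem 4

**Step 1: The kernel.** Let $K_0(x)=(1-|x|^2)_+^4$. Let $\chi$ be smooth, with values in $[0,1]$, and positive exactly on $(1/3,2/3)$. Let $\psi_j$ be smooth $1$-periodic functions, bounded by $1$, that converge uniformly to $-\operatorname{dist}(t,\mathbb Z)^2$. For $j\ge1$ put
$$K_j(x)=a_j\ell_j^2\,\chi(|x|)\,\psi_j(|x|/\ell_j).$$
Then $|\nabla K_j|\le b_j\ell_j$ and $\|\nabla^2K_j\|\le b_j$, where $b_j$ depends on $a_j$ and $\psi_j$ but not on $\ell_j\le1$.

Choose $a_j=j(1+\sum_{1\le i<j}b_i)$. Then choose $\ell_j$ so small that
$$b_j\ell_j\le c2^{-j},\qquad a_j\ell_j^2\le2^{-j}a_{j-1}\ell_{j-1}^2,\qquad b_j\min(t,2\ell_j)\le2^{-j}t\,\omega(t)\quad(0<t\le1),$$
with $a_0=\ell_0=1$. The last condition can be met because $\omega(t)\to\infty$.

The sum $K=\sum_{j\ge0}K_j$ has the required modulus. We may assume that $\omega(t)\le t^{-1/2}$, so its gradient is Hölder continuous. For small $c$ it is radially decreasing. After normalization, which does not affect hills, it satisfies (K0).

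**Step 2: A limit at small scales.** Fix a mode. Overwhelmingly, $B_R$ is a hill of $F$, and there is a sample point in a small fixed ball around each of $e_1/2,\dots,e_d/2$. Fix such a configuration.

Let $F_{<j}$ be built from $K_0+\dots+K_{j-1}$, and let $y_j$ maximize it on $\bar B_R$. Since $F_{<j}\to F$ uniformly, a subsequence of $y_j$ converges to some $y_*\in B_R$, and along it $\nabla F_{<j}(y_j)=0$ eventually. Pass to a further subsequence on which each $|y_j-Y_i|/\ell_j$ converges modulo $1$, say to $\varphi_i$. Then, locally uniformly in $z$,
$$\frac{F(y_j+\ell_jz)-F_{<j}(y_j)}{a_j\ell_j^2}\ \longrightarrow\ f(z)=-\sum_i\chi_i\operatorname{dist}(u_i\cdot z+\varphi_i,\mathbb Z)^2.$$
Here $\chi_i=\chi(|y_*-Y_i|)$, and $u_i$ is the direction of $y_*-Y_i$. The terms of index below $j$ contribute $O(|z|^2/j)$, and those of index above $j$ contribute $O(2^{-j})$. By the choice of configuration, the $u_i$ with $\chi_i>0$ span $\mathbb R^d$.

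**Step 3: The limit has infinitely many hills.** The function $f$ is almost periodic, so there are $z_l$ with $|z_l|\to\infty$ and $f(z_l)\to\sup f$. Along a subsequence, $f(z_l+\cdot)$ converges uniformly to a function $f_*$ of the same form, whose global maximum is at $0$.

Near $0$, $f_*$ is the maximum of finitely many strictly concave quadratics that equal $f_*(0)$ at $0$. Each lies below $f_*$, so each is maximized at $0$. Thus $0$ is a strict local maximum of $f_*$, and some ball $B(0,r)$ is a hill of $f_*$.

It follows that $B(z_l,r)$ is a hill of $f$ for all large $l$ in the subsequence. So $f$ has infinitely many disjoint hills. By Step 2, any finite number of them yield disjoint hills of $F$ in $B_R$. Hence $\hat k=\infty$. ∎
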